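# MatchCert: Tight Certificates for Sub-sampling Matched Elements across Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

MMCert, due to Wang, Fu, Zou and Jia, certifies a multi-modal model by voting over sub-samples drawn independently from each modality. When the label depends on which elements of different modalities belong together, such sub-samples rarely contain the evidence. We propose MatchCert, which also shows the model $k$ tuples of matched elements, for an arbitrary matching rule that the attacker knows. Its certificate reduces to that of MMCert when $k=0$. Suppose the clean input has $\nu$ disjoint matched tuples and each of its elements lies in at most $\Delta$ matched tuples. For a fixed number of modalities and a constant voting margin, MatchCert certifies $\Omega(\nu/(k\sqrt{\log\Delta}))$ added, deleted or modified elements with two modalities, and $\Omega(\nu/(k\log\Delta))$ with three or more. We prove that both rates are optimal among all rules that draw $k$ matched tuples i.i.d. On a task with $T$ modalities of size $n$, the certified radius rises from $O(n^{1/T})$ to $\Omega(n)$.

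## 1. Introduction

Multi-modal models combine images, point clouds, audio and text. Much of their power comes from linking a word to an image region, or a sound to a video frame. An attacker who controls a few elements of every modality can break these links and forge new ones.

Wang et al. [1] gave a certified defense, MMCert, against such attacks. It keeps $k_i$ random elements out of the $n_i$ in modality $i$. To certify $r$ modifications per modality, it needs $k_i/n_i=O(1/r)$. A given tuple of $T$ linked elements then survives with probability $O(r^{-T})$. The loss is visible in practice: Delattre et al. [2] report that MMCert-style sub-sampling certifies no example of their interaction-only text–image benchmark.

A natural repair is to sample the linked tuples themselves, but this lets the attacker steer the sampler. If the input consists of $n$ linked pairs, one added element that links to everything takes half of the probability. Capping the probability of each element does not immediately help, because a change at one element frees capacity at its neighbours, and the effect can spread through the input.

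**Our work.** We propose MatchCert. It takes any score that says how well a tuple of elements fits together. A convex program assigns a price to each element, and tuples are sampled with their scores discounted by these prices. We bound how far an attack can move this distribution in Hellinger distance. The bound depends only on the clean input and the attack size, so adversarial elements may link to anything. We then prove matching lower bounds.

Our contributions are as follows:

- We extend the certification theorem of [1] to sub-samples that contain matched tuples (Theorem 1).
- We show that the extension gains a polynomial factor in the radius over MMCert, randomized ablation and hash-based sampling (Theorem 2).
- We determine the optimal radius for sampling matched tuples. It is $\Theta(\nu/(k\sqrt{\log\Delta}))$ for two modalities and $\Theta(\nu/(k\log\Delta))$ for any fixed larger number (Corollary 1 and Theorem 3).

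## 2. Background and Related Work

### 2.1 Adversarial Attacks to Multi-modal Models

Joint attacks on several modalities have been demonstrated for audio-visual models [3] and vision-language models [4]. As in [1], we study attacks that change a bounded number of basic elements arbitrarily.

### 2.2 Existing Defenses

Randomized ablation [5], bagging [6], hash-based partitioning [7] and MMCert [1] are certified by bounding the chance that a sub-sample meets the attack. None of them uses relations between elements to decide what to keep. AdaptDel [8] lets the deletion rate depend on the input, with one rate shared by all tokens. Hybrid smoothing [2] treats a different threat, namely token changes combined with $\ell_2$ image perturbations. When elements match exactly if they share a key, hashing the key keeps matched elements together [9]. We allow arbitrary matching rules. Deriving a certificate from a divergence bound is a known technique [10].

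### 2.3 Low-Sensitivity Matching

Our sampler is an unbalanced entropic transport plan [11], and is related to high-entropy matchings [12]. Eckstein and Nutz [13] prove stability of entropic plans under changes of their marginals. Stable matching algorithms are studied in [14, 15], and node-stable degree bounding is studied for privacy in [16]. The use of regularization to gain stability is therefore not new. To our knowledge, the sharp Hellinger rates proved here are new, as is the gap between two and three modalities.

Our two-modality lower bound adapts the slab construction of Ruzsa–Szemerédi graphs in [17]. Our three-modality lower bound was suggested by the fact that three Cauchy variables can be coupled to have a nonzero constant sum [18].

## 3. Problem Formulation

### 3.1 Threat Model

An input is $\mathbf M=(\mathbf m_1,\dots,\mathbf m_T)$ with $T\ge2$, where $\mathbf m_i$ is a set of $n_i$ basic elements. If the model uses the position of an element, that position is part of the element. We also write $\mathbf M$ for the disjoint union of the $\mathbf m_i$.

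**Attacker's goals.** The attacker wants to change the prediction.

**Attacker's background knowledge and capabilities.** The attacker knows the whole defense. Given a budget $\mathbf R=(r_i^-,r_i^+)_{i\le T}$, it may choose any input in
$$\mathcal S(\mathbf M,\mathbf R)=\{\mathbf M':\ |\mathbf m_i\setminus\mathbf m_i'|\le r_i^-,\ |\mathbf m_i'\setminus\mathbf m_i|\le r_i^+\ \text{ for all } i\}.$$
The modification, addition and deletion attacks of [1] correspond to $(r_i^-,r_i^+)=(r_i,r_i)$, $(0,r_i)$ and $(r_i,0)$.

### 3.2 Certifiably Robust Multi-modal Prediction

A classifier $G$ is *certifiably stable* at $\mathbf M$ if it is constant on $\mathcal S(\mathbf M,\mathbf R)$. It is *certifiably robust* if that constant is the true label.

## 4. Our Design

### 4.1 Matched Sub-sampling

**Compatibility.** A *tuple* $\mathbf t$ has one element from each modality. The defender fixes a score $w(\mathbf t)\in[0,1]$ that depends only on the elements of $\mathbf t$. It could be a geometric consistency test or a learned similarity. A tuple is *compatible* if $w(\mathbf t)>0$. The *degree* of $v\in\mathbf M$ is the sum of $w(\mathbf t)$ over the tuples $\mathbf t\subseteq\mathbf M$ that contain $v$.

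To allow for modalities of different sizes, the defender also fixes capacities $c_1,\dots,c_T$ with $\min_i c_i=1$. We put $c_v=c_i$ for $v$ in modality $i$. Let $\nu(\mathbf M)$ be the largest size of a family of score-one tuples in $\mathbf M$ that uses each $v$ at most $c_v$ times. With unit capacities, this is the largest number of disjoint score-one tuples.

**Prices.** Fix $\Lambda\ge1$ and let $h(s)=\min\{s/\Lambda,3\}$. For $\phi\in\mathbb R^{\mathbf M}$, write $\phi(\mathbf t)=\sum_{v\in\mathbf t}\phi_v$. We choose $\phi$ to minimize the convex function
$$\Psi(\phi)=\sum_{\mathbf t\subseteq\mathbf M}w(\mathbf t)e^{\Lambda-\phi(\mathbf t)}+\sum_{v\in\mathbf M}c_v\int_0^{\phi_v}h(s)\,ds,$$
and we set
$$x_{\mathbf t}=w(\mathbf t)e^{\Lambda-\phi(\mathbf t)},\qquad W=\sum_{\mathbf t\subseteq\mathbf M}x_{\mathbf t},\qquad \mu_{\mathbf M}(\mathbf t)=x_{\mathbf t}/W .$$
If no tuple is compatible, $\mu_{\mathbf M}$ returns a null symbol. The program has one variable per element, and a gradient costs one pass over the compatible tuples. It is solved once per input.

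**Sub-sampling strategy.** A sub-sample is $\mathcal Z=(\mathbf z_1,\dots,\mathbf z_T;\mathbf t_1,\dots,\mathbf t_k)$, with all parts independent. Each $\mathbf z_i$ is a uniform $k_i$-subset of $\mathbf m_i$, and each $\mathbf t_j$ is drawn from $\mu_{\mathbf M}$.

### 4.2 Certify Multi-modal Classification

**Ensemble classifier.** For an arbitrary base classifier $g$, let $p_l=\Pr(g(\mathcal Z)=l)$ and $G(\mathbf M)=\arg\max_l p_l$. Write $\Pi(\mathbf n)=\prod_i\binom{n_i}{k_i}$ and
$$\kappa=\begin{cases}1+\max\{5,\ \sqrt{5\Lambda}/2\},&T=2,\\ 1+(T-1)\max\{18,\ 3\Lambda/4\},&T\ge3.\end{cases}$$

**Theorem 1 (Certification for classification).** *Suppose that all degrees in $\mathbf M$ are at most $e^\Lambda$, and that $W>0$ if $k\ge1$. Let $\underline{p_A}\le p_A$ and $\overline{p_B}\ge\max_{l\ne A}p_l$ be bounds in $[0,1]$. Given $\mathbf R$, put*
$$e_i=n_i-r_i^-,\qquad n_i'=e_i+r_i^+,\qquad U=\sum_i c_i(2r_i^-+3r_i^+),$$
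*and assume $e_i\ge k_i$. Define $\vartheta\in[0,\pi/2]$ by $\cos^2\vartheta=\max\{1-\kappa U/W,0\}^k$, with $\vartheta=0$ if $k=0$. Put*
$$\hat p_A=\sin^2\!\big(\max\{\arcsin\sqrt{\underline{p_A}}-\vartheta,\,0\}\big),\qquad \hat p_B=\sin^2\!\big(\min\{\arcsin\sqrt{\overline{p_B}}+\vartheta,\,\pi/2\}\big).$$
*Then $G(\mathbf M')=A$ for all $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$ if*
$$\hat p_A-\hat p_B>1+\frac{\Pi(\mathbf n')-2\Pi(\mathbf e)}{\Pi(\mathbf n)}.\tag{1}$$
*Moreover, $W\ge\nu(\mathbf M)/T$.*

*Proof.* See Appendix A. ∎

Nothing is assumed about degrees in $\mathbf M'$. The assumption on $\mathbf M$ can be checked, and it holds automatically if $\Lambda\ge\sum_i\ln n_i$.

For $k=0$, condition (1) is the condition of [1, Theorem 1], rearranged. We omit its two nonnegative rounding terms, which only reduce the margin, and we use a strict inequality to exclude ties. At the other extreme, the model sees only tuples. Define
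$$L_2(\Delta)=\sqrt{\ln\Delta},\qquad L_T(\Delta)=\ln\Delta\quad(T\ge3).$$

**Corollary 1 (Certified radius).** *Let $k\ge1$, $k_i=0$, $c_i=1$ and $\Lambda=\ln\Delta$ with $\Delta\ge3$. Suppose that $\mathbf M$ has degrees at most $\Delta$, that $\nu(\mathbf M)\ge\nu>0$, and that $\gamma=\underline{p_A}-\overline{p_B}>0$. Then $G$ is certifiably stable whenever*
$$\sum_i(r_i^-+r_i^+)<\frac{\gamma^2\nu}{12\,T\,k\,\kappa}.$$
*For fixed $T$ and $\gamma$, this radius is $\Omega\big(\nu/(kL_T(\Delta))\big)$.*

*Proof.* The right side of (1) is zero. The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ gives $\hat p_A-\hat p_B\ge\gamma-2\sin\vartheta$. Finally, $\sin^2\vartheta\le k\kappa U/W\le k\kappa UT/\nu<\gamma^2/4$. ∎

**Computing $\underline{p_A}$ and $\overline{p_B}$.** Repeated sub-samples of one input are i.i.d. The Monte Carlo procedure of [1, 6], based on simultaneous Clopper–Pearson intervals, therefore applies.

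### 4.3 Certify Multi-modal Segmentation

Theorem 1 applies to the classifier of each output element, and $\vartheta$ is the same for all of them. Condition (1) can thus replace the per-element test in the Holm–Bonferroni procedure of [1, Section 4.3].

## 5. Evaluation

Our evaluation is analytical, and we report no experiments.

### 5.1 Comparison with Existing Sub-sampling

**Compared methods.** An *element-wise sampler* draws a random set $S$ of possible elements, independently of the input, and shows $\mathbf M\cap S$ to the base classifier. On inputs with fixed positions, this class includes MMCert, randomized ablation, masks shared between modalities, and hashing of positions or contents. Its *overlap certificate* requires
$$p_A-p_B>2\Pr(\mathbf M\cap S\ne\mathbf M'\cap S)\tag{2}$$
for every allowed $\mathbf M'$. For MMCert under modification attacks, this is (1) with $k=0$.

**Theorem 2 (Gain in the radius).** *For all $T\ge2$ and $n\ge16$, there are a $\{0,1\}$-valued score and a binary task with $n$ elements per modality such that:*

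1. *With a suitable base classifier, MatchCert certifies the true label of every task input against $\Omega(n/T^2)$ changes in total.*
2. *For every element-wise sampler and every base classifier, (2) fails for the true label of some task input at $\lceil4n^{1/T}\rceil$ modifications per modality.*

*Proof.* See Appendix B. ∎

### 5.2 The Certified Radius Is Optimal

In this subsection, scores are $\{0,1\}$-valued and capacities are one. A *tuple sampler* is any map that assigns to an input a distribution on its compatible tuples. It may be tailored to the score and need not be efficient.

**Impact of $\nu$ and $k$.** No tuple sampler can beat order $\nu(\mathbf M)/k$ on any input. Indeed, a maximal disjoint family of compatible tuples has at most $T\nu(\mathbf M)$ elements, and these meet every compatible tuple. Hence some set of at most $r$ elements is missed by $k$ draws with probability at most $e^{-kr/(T\nu(\mathbf M))}$. A base classifier that detects these elements is overturned by deleting them.

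**Impact of $\Delta$ and $T$.** The remaining factor $L_T(\Delta)$ is also necessary.

**Theorem 3 (Tightness).** *For all $T\ge2$ and $\eta\in(0,1/2)$, there is $C=C(T,\eta)$ with the following property. Let $\Delta\ge C$ and $k\ge1$. For arbitrarily large $\nu$, there are a score and a family $\mathcal F$ of inputs, each with degrees at most $\Delta$ and at least $\nu$ disjoint compatible tuples, such that the following holds. For every tuple sampler $\mu$, there are $\mathbf M,\mathbf M'\in\mathcal F$ and a base classifier $g$ satisfying:*

1. *$\mathbf M'$ arises from $\mathbf M$ by at most $C\nu/(kL_T(\Delta))$ modifications.*
2. *On $k$ independent draws from $\mu_{\mathbf M}$, $g$ outputs $A$ with probability at least $1-\eta$.*
3. *On $k$ independent draws from $\mu_{\mathbf M'}$, $g$ outputs $B\ne A$ with probability at least $1-\eta$.*

*Proof.* See Appendix C. ∎

So no sampler admits a radius guarantee, in terms of $\nu$, $\Delta$ and the label probabilities, that beats Corollary 1 by more than a constant factor. This remains true if majority vote is replaced by any rule that respects a $1-\eta$ supermajority.

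The case $T=2$, $k=1$ also bears on matching algorithms. Normalizing the edge marginals of a constant-factor approximation gives a tuple sampler, so the algorithm must have vertex sensitivity $\Omega(\sqrt{\log\Delta})$. In particular, the degree-independent vertex-sensitivity bound stated in [14, Theorem 1.1] cannot hold for graphs of unbounded degree.

## 6. Conclusion

MatchCert extends the MMCert certificate to sub-samples that preserve cross-modal matches, and its radius is optimal in $\nu$, $k$ and $\Delta$. We have not shown that the dependence on $T$ or $\gamma$ is optimal. For samplers that correlate their $k$ tuples, Theorem 3 applied to the first tuple gives only the bound $O(\nu/L_T(\Delta))$. The gain on real data depends on the score and remains to be measured.

## A. Proof of Theorem 1

We first bound the weights $x$, then prove that they are stable, and finally derive the certificate. We write $\mathrm{BC}(P,Q)=\sum_z\sqrt{P(z)Q(z)}$ for the Hellinger affinity. It is multiplicative over product distributions.

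The function $\Psi$ is convex, differentiable and coercive, so it has a minimizer. The weights $x$ are unique because the exponential is strictly convex. At a minimizer,
$$\sum_{\mathbf t\ni v}x_{\mathbf t}=c_v\,h(\phi_v)\qquad\text{for all }v.\tag{3}$$
We call this quantity the *load* of $v$. On every input, (3) shows that prices are nonnegative and loads are at most $3c_v$.

**Lemma 1.** *If all degrees in $\mathbf M$ are at most $e^\Lambda$, then $\phi_v\le2\Lambda$ for all $v$, loads are at most $2c_v$, and $W\ge\nu(\mathbf M)/T$.*

*Proof.* If $\phi_v>2\Lambda$, the left side of (3) is at most $e^{2\Lambda-\phi_v}<1$, while the right side exceeds $2$. Hence $\phi_v\le2\Lambda$, and the load is $c_v\phi_v/\Lambda\le2c_v$.

Every score-one tuple has $\phi(\mathbf t)\ge\Lambda$. Otherwise $x_{\mathbf t}>1$, while a member of $\mathbf t$ with capacity one has load below $1$. Summing over a family that attains $\nu(\mathbf M)$ gives $\nu(\mathbf M)\le\sum_vc_v\phi_v/\Lambda=TW$. ∎

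**Lemma 2 (Stability).** *Let $\mathbf M$ have degrees at most $e^\Lambda$, and let $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$ have prices $\phi'$ and weights $x'$. Extend $x$ and $x'$ by zero. Then $\|\sqrt x-\sqrt{x'}\|_2^2\le\kappa U$.*

*Proof.* Let $V=\mathbf M\cap\mathbf M'$. Call a compatible tuple *common* if it lies in $V$. By the load bounds,
$$\sum_{\mathbf t\text{ not common}}(x_{\mathbf t}+x'_{\mathbf t})\le U.$$
Take any $\psi\in\mathbb R^V$. Subtract the two instances of (3), multiply by $\psi_v$, and sum over $V$. A tuple that is not common has at most $T-1$ members in $V$, so
$$\sum_{\mathbf t\text{ common}}(x_{\mathbf t}-x'_{\mathbf t})\psi(\mathbf t)+\sum_{v\in V}c_v\big(h(\phi'_v)-h(\phi_v)\big)\psi_v\le(T-1)\|\psi\|_\infty U.\tag{4}$$

Below we choose a set of *heavy* elements of $V$, with total capacity $c_*$, and a vector $\psi$ that equals $\phi'-\phi$ on all other elements. Call a common tuple *light* if it has no heavy member. For a light tuple, $\psi(\mathbf t)=\ln(x_{\mathbf t}/x'_{\mathbf t})$. Since $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$, the light tuples contribute at least $4D_*$ to (4), where
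$$D_*=\sum_{\mathbf t\text{ light}}\big(\sqrt{x_{\mathbf t}}-\sqrt{x'_{\mathbf t}}\big)^2.$$
For all other tuples we use $(\sqrt a-\sqrt b)^2\le a+b$ and the load bounds. This gives
$$\|\sqrt x-\sqrt{x'}\|_2^2\le U+D_*+5c_*.\tag{5}$$

*Case $T=2$.* Let $\tau=\min\{\Lambda,\sqrt{20\Lambda}\}$. Let $\psi_v$ be $\phi'_v-\phi_v$ clipped to $[-\tau,\tau]$, and call $v$ heavy if $|\phi'_v-\phi_v|\ge\tau$.

Clipping is odd and nondecreasing. Hence for a pair $\mathbf t$, the sum $\psi(\mathbf t)$ is zero or has the sign of $\phi'(\mathbf t)-\phi(\mathbf t)$, which is the sign of $x_{\mathbf t}-x'_{\mathbf t}$. So every tuple term in (4) is nonnegative. This step is special to pairs.

The element terms are nonnegative because $h$ is nondecreasing. For heavy $v$, the bound $\phi_v+\tau\le3\Lambda$ gives $|h(\phi'_v)-h(\phi_v)|\ge\tau/\Lambda$. Therefore $4D_*+(\tau^2/\Lambda)c_*\le\tau U$, and
$$D_*+5c_*\le\max\{\tau/4,\ 5\Lambda/\tau\}\,U=(\kappa-1)U.$$

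*Case $T\ge3$.* Let $\psi_v=\min\{\phi'_v,3\Lambda\}-\phi_v$, so that $\|\psi\|_\infty\le3\Lambda$. Call $v$ heavy if $\phi'_v\ge3\Lambda$. All element terms in (4) are nonnegative, and a heavy one is at least $c_v\Lambda$.

Let $\mathbf t$ be a common tuple with a heavy member, and put $\tilde x_{\mathbf t}=x_{\mathbf t}e^{-\psi(\mathbf t)}$. Then $x'_{\mathbf t}\le\tilde x_{\mathbf t}\le w(\mathbf t)e^{-2\Lambda}$. If $\psi(\mathbf t)\ge0$, then $x_{\mathbf t}\ge x'_{\mathbf t}$ and the term of $\mathbf t$ is nonnegative. If $\psi(\mathbf t)<0$, the term is at least
$$x_{\mathbf t}\psi(\mathbf t)=\tilde x_{\mathbf t}\,\psi(\mathbf t)e^{\psi(\mathbf t)}\ge-w(\mathbf t)e^{-2\Lambda-1}.$$
Common tuples lie in $\mathbf M$, where degrees are at most $e^\Lambda$. So the negative terms through one heavy $v$ sum to at least $-e^{-\Lambda-1}\ge-c_v\Lambda/6$. Therefore $4D_*+\frac56\Lambda c_*\le3(T-1)\Lambda U$, and
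$$D_*+5c_*\le(T-1)\max\{3\Lambda/4,\ 18\}\,U=(\kappa-1)U.$$

In both cases, (5) completes the proof. ∎

**Proof of the certificate.** Fix $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$. We change the law of the tuples first, and then the law of the $\mathbf z_i$.

Suppose $k\ge1$. The right side of (1) is nonnegative, so (1) forces $\kappa U<W$. Lemma 2 then gives $x'\ne0$. The squared distance from $\sqrt x$ to the line spanned by $\sqrt{x'}$ equals $W(1-\mathrm{BC}(\mu_{\mathbf M},\mu_{\mathbf M'})^2)$, and it is at most $\kappa U$. Hence the two laws of $(\mathbf t_1,\dots,\mathbf t_k)$ have affinity at least $\cos\vartheta$. This is trivially true for $k=0$ as well.

Consider the hybrid sub-sample that takes the $\mathbf z_i$ from $\mathbf M$ and the tuples from $\mu_{\mathbf M'}$. If an event has clean probability $p$ and hybrid probability $p'$, Cauchy–Schwarz gives
$$\cos\vartheta\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\big(\arcsin\sqrt p-\arcsin\sqrt{p'}\big).$$
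So under the hybrid, $A$ has probability at least $\hat p_A$, and every other label has probability at most $\hat p_B$.

The next step is the overlap argument of [1, 6]. Let $\bar e_i=|\mathbf m_i\cap\mathbf m'_i|$ and $\bar n_i=|\mathbf m'_i|$. The event that every $\mathbf z_i$ lies in $\mathbf m_i\cap\mathbf m_i'$ has hybrid probability $\Pi(\bar{\mathbf e})/\Pi(\mathbf n)$. On this event, the attacked law is $\Pi(\mathbf n)/\Pi(\bar{\mathbf n})$ times the hybrid law. The label probabilities at $\mathbf M'$ therefore satisfy, for $l\neq A$,
$$p'_A\ge\frac{\Pi(\mathbf n)}{\Pi(\bar{\mathbf n})}\Big(\hat p_A-1+\frac{\Pi(\bar{\mathbf e})}{\Pi(\mathbf n)}\Big),\qquad p'_l\le\frac{\Pi(\mathbf n)}{\Pi(\bar{\mathbf n})}\,\hat p_B+1-\frac{\Pi(\bar{\mathbf e})}{\Pi(\bar{\mathbf n})}.$$
Thus $p'_A>p'_l$ whenever
$$\hat p_A-\hat p_B>1-\frac{\Pi(\bar{\mathbf e})}{\Pi(\mathbf n)}\Big(2-\frac{\Pi(\bar{\mathbf n})}{\Pi(\bar{\mathbf e})}\Big).\tag{6}$$
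We have $\Pi(\bar{\mathbf e})\ge\Pi(\mathbf e)$ and
$$\frac{\Pi(\bar{\mathbf n})}{\Pi(\bar{\mathbf e})}=\prod_i\prod_{j=0}^{k_i-1}\Big(1+\frac{\bar n_i-\bar e_i}{\bar e_i-j}\Big)\le\frac{\Pi(\mathbf n')}{\Pi(\mathbf e)}<2.$$
The last inequality holds because the left side of (1) is at most $1$. So (1) implies (6). ∎

**Approximate prices.** Suppose $\Psi(\tilde\phi)\le\Psi(\phi)+\varepsilon$, and let $\tilde x$ be the weights of $\tilde\phi$. By (3) and convexity,
$$\varepsilon\ge\sum_{\mathbf t}\big(\tilde x_{\mathbf t}-x_{\mathbf t}-x_{\mathbf t}\ln(\tilde x_{\mathbf t}/x_{\mathbf t})\big)\ge\|\sqrt{\tilde x}-\sqrt x\|_2^2.$$
Hence the certificate also holds for a solver that is $\varepsilon$-accurate on every input. One replaces $\kappa U$ by $(\sqrt{\kappa U}+2\sqrt\varepsilon)^2$ and $W$ by the computed total weight.

## B. Proof of Theorem 2

**The task.** Take a $D$-regular graph $\Gamma$ on $K\ge2Tn^2D$ vertices whose random-walk matrix has all nontrivial eigenvalues at most $1/n$ in absolute value. Non-bipartite Ramanujan graphs of large fixed degree provide such graphs [19].

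An element consists of a position in $[n]$, a key in $\Gamma$ and a bit. A tuple is compatible if its keys in consecutive modalities are adjacent. A task input has one element at each position of each modality, and its compatible tuples are exactly $n$ disjoint tuples. The bits of each such tuple have the same parity, which is the label.

**Part 1.** Take $k=1$, and let $g$ output the parity of its tuple. Apply Corollary 1 with $\Delta=3$, $\nu=n$ and $\gamma=1$. Here $\kappa\le18T$.

**Part 2.** Let $r=\lceil4n^{1/T}\rceil\le n$. We generate a random task input. Draw $n$ independent stationary walks with $T$ vertices in $\Gamma$, and assign positions by an independent uniform permutation in each modality. Condition on the event that no two different walks have adjacent keys in consecutive modalities. This event has probability at least $1-Tn^2D/K\ge1/2$. Finally, draw a uniform label $A$, and draw the bits of each walk uniformly subject to parity $A$.

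Fix $S$. Let $S_i$ be the set of position–key pairs in modality $i$ that $S$ keeps for at least one bit. Let $\rho$ be the largest density of the sets $S_i$.

Before conditioning, the position–key pairs of one walk form a stationary Markov chain. Its transition operator is the averaging projection plus an operator of norm at most $1/n$. Restricted to $S_i\times S_{i+1}$, it has norm at most $\rho+1/n$. So the walk lies in $S_1\times\dots\times S_T$ with probability at most $\rho(\rho+1/n)^{T-1}$.

Given positions and keys for which no walk does so, $\mathbf M\cap S$ is independent of the label. Hence the expected margin given $S$ is at most
$$\min\{1,\ 2n\rho(\rho+1/n)^{T-1}\}\le\min\{1,\ r\rho/2\}.$$
For the last step, note that $\rho\le2/r$ implies $\rho+1/n\le3/r$, and that $r^T\ge4^Tn$.

Form $\mathbf M'$ by overwriting $r$ distinct random positions of each modality with uniform keys and bits. By Maclaurin's inequality, some new element lies in $S$ with probability at least $1-(1-\rho/2)^r$. The first such element equals the one it replaced with probability at most $2/K$. Since $K\ge40$, the two views differ with probability at least
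$$(1-2/K)(1-e^{-r\rho/2})\ge0.6\min\{1,\ r\rho/2\}.$$
Averaging over $S$ shows that some pair $\mathbf M,\mathbf M'$ satisfies $p_A-p_B\le\frac53\Pr(\mathbf M\cap S\ne\mathbf M'\cap S)$. This violates (2). ∎

## C. Proof of Theorem 3

We build inputs indexed by a cube. Neighbouring inputs share most of their elements, but each compatible tuple occurs in very few inputs.

**Lemma 3.** *Fix $T\ge2$. There is $C_0=C_0(T)$ such that, for all large $\Delta$, there are an integer $d\in[\frac13\log_2\Delta,\log_2\Delta]$, a $\{0,1\}$-valued score, a number $\nu_0>0$, and inputs $\mathbf M_y$ for $y\in\{\pm1\}^d$, with these properties:*

- **(P1)** *Every element lies in at most $2^d$ compatible tuples, and the modality sizes do not depend on $y$.*
- **(P2)** *Every $\mathbf M_y$ has at least $\nu_0$ disjoint compatible tuples.*
- **(P3)** *Every compatible tuple lies in $\mathbf M_y$ for at most an $e^{-d/128}$ fraction of all $y$.*
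- **(P4)** *If $y$ and $y'$ differ in one coordinate, then $|\mathbf M_y\triangle\mathbf M_{y'}|\le C_0\nu_0/\ell$. Here $\ell=\sqrt d$ for $T=2$ and $\ell=d$ for $T\ge3$.*

*Proof for $T=2$.* Let $d=\lfloor\log_2\Delta\rfloor$. For $\xi\in\mathbb Z^d$, let $N(\xi)$ count the $d\times d$ sign matrices with row sums $\xi$. Put $N_0=2^{d^2}$ and $\pi=N/N_0$.

In both modalities, the elements are triples $(\xi,j,\theta)$ with integers $1\le j\le N(\xi)$ and $|\theta|\le7d$. The element $(\xi,j,\theta)$ of modality 1 is compatible with the elements $(\xi+2a,j,\theta)$ of modality 2, for $a\in\{\pm1\}^d$. The input $\mathbf M_y$ contains

- the elements of modality 1 with $\langle\xi,y\rangle\le\theta$, and
- the elements of modality 2 with $\langle\xi,y\rangle\ge\theta+d$.

The degree bound is immediate, and the sign symmetry of $N$ gives the rest of (P1). A compatible pair in $\mathbf M_y$ has $\langle a,y\rangle\ge d/2$, so Hoeffding's inequality gives (P3).

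For (P2), let $b_j=\binom dj2^{-d}$ and $X\sim\mathrm{Bin}(d+1,1/2)$. Then
$$\sum_j\big(\sqrt{b_j}-\sqrt{b_{j-1}}\big)^2\le\sum_j\frac{(b_j-b_{j-1})^2}{b_j+b_{j-1}}=\frac{2\,\mathbb E(d+1-2X)^2}{(d+1)^2}=\frac2{d+1}.$$
So $\pi$ and its shift by $2y$ have affinity at least $(1-\frac1{d+1})^d\ge1/e$. Cauchy–Schwarz then gives
$$\sum_\xi\min\{\pi(\xi),\pi(\xi+2y)\}\ge\frac1{2e^2}.$$
By Chebyshev's inequality, the $\xi$ with $|\langle\xi,y\rangle|>6d$ have $\pi$-mass at most $1/36$. For every other $\xi$, take $a=y$, any $j\le\min\{N(\xi),N(\xi+2y)\}$, and any integer $\theta\in[\langle\xi,y\rangle,\langle\xi,y\rangle+d]$. The resulting pairs are disjoint and lie in $\mathbf M_y$. Since $\frac1{2e^2}-\frac1{36}>\frac1{26}$, we may take $\nu_0=N_0d/26$.

Flipping $y_l$ changes the status of at most $2|\xi_l|$ values of $\theta$ for each $(\xi,j)$. Since $\mathbb E_\pi|\xi_l|\le\sqrt d$, at most $4N_0\sqrt d=104\,\nu_0/\sqrt d$ elements change. This proves (P4). ∎

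*Proof for $T\ge3$.* We give the construction for $T=3$. For larger $T$, the extra modalities are copies of the third, and a compatible tuple repeats its third element in them. This multiplies $C_0$ by at most $T$.

*Construction.* Put $\varepsilon_j=\exp(-\lambda(9/8)^j/4608)$, where $\lambda$ is a fixed integer so large that
$$4/\lambda+\sum_{j\ge1}2^j\varepsilon_j\le1/6.\tag{7}$$
Let $Q=3(2^{H+1}-1)$ and $d=\lambda Q$, where $H\ge1$ is the largest integer with $d\le\log_2\Delta$. We use two finite sets:

- $\Omega$ has $2^j$ points for each *owner* $i\in\{1,2,3\}$ and each *level* $0\le j\le H$. Thus $|\Omega|=Q$.
- $\Sigma$ has $2^j$ symbols for each sign and each level $0\le j\le H$, and also $2^{H+1}$ blanks.

For each $i$ and each sign $\sigma$, fix an injection $f_i^\sigma:\Omega\to\Sigma$ that maps

- the level-$j$ points of owner $i$ onto the level-$j$ symbols of sign $\sigma$;
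- the level-$j$ points of the other two owners onto the level-$(j+1)$ symbols of sign $-\sigma$, for $j<H$;
- the remaining points onto the blanks.

Its image omits only the level-0 symbol of sign $-\sigma$.

The elements of each modality are the strings $u\in\Sigma^d$. The compatible triples are those of the form $u^i_l=f_i^{a_l}(\omega_l)$, for $a\in\{\pm1\}^d$ and $\omega\in\Omega^d$. Define
$$X_j(u,y)=\sum_{l:\ u_l\text{ has level }j}\operatorname{sign}(u_l)\,y_l,\qquad\theta_j=\frac\lambda{12}\Big(\frac32\Big)^j.$$
A string $u$ belongs to $\mathbf M_y$ if

- (a) every level-0 symbol $u_l$ has sign $y_l$;
- (b) $X_0(u,y)\ge\lambda/2$;
- (c) $X_j(u,y)\ge-\theta_j$ for $1\le j\le H$.

*Properties (P1) and (P2).* One member of a triple, together with $a$, determines $\omega$. So degrees are at most $2^d$.

Let $u$ be uniform among the $Q^d$ strings that satisfy (a). The joint law of the $X_j$ does not depend on $y$, which completes (P1). We have $X_0\sim\mathrm{Bin}(d,1/Q)$, so (b) fails with probability at most $4/\lambda$ by Chebyshev's inequality.

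For $j\ge1$, each coordinate independently contributes $+1$ or $-1$ to $X_j$, each with probability $2^j/Q$. Hence $\mathbb Ee^{-zX_j}\le\exp(\lambda2^{j+1}z^2)$ for $0\le z\le1$. Taking $z=\theta_j/(\lambda2^{j+3})$ gives
$$\Pr(X_j\le-\theta_j/2)\le\varepsilon_j.\tag{8}$$
The same bound holds if one coordinate is left out of $X_j$. By (7), $u\in\mathbf M_y$ with probability at least $5/6$.

The $Q^d$ triples with $a=y$ are disjoint. For uniform $\omega$, each of the three members has the law of $u$. So at least $\nu_0=Q^d/2$ of these triples lie in $\mathbf M_y$.

*Property (P3).* Fix a triple given by $(a,\omega)$. Let $Y_j$ be the sum of $a_ly_l$ over the $l$ for which $\omega_l$ has level $j$. By construction,
$$\sum_iX_0(u^i,y)=Y_0,\qquad\sum_iX_j(u^i,y)=Y_j-2Y_{j-1}\quad(1\le j\le H).$$
If the triple lies in $\mathbf M_y$, telescoping gives
$$2^{-H}Y_H=\sum_i\sum_{j=0}^H2^{-j}X_j(u^i,y)\ge3\Big(\frac\lambda2-\frac\lambda4\Big).$$
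Since $d\le6\lambda2^H$, this implies $Y_H\ge d/8$. For uniform $y$, Hoeffding's inequality bounds the probability of that event by $e^{-d/128}$.

*Property (P4).* Let $y'$ be $y$ with coordinate $l$ flipped, and suppose $u\in\mathbf M_y\setminus\mathbf M_{y'}$. There are two possibilities:

- $u_l$ has level 0.
- $u_l$ has level $j\ge1$ and sign $y_l$, and the other coordinates contribute less than $1-\theta_j$ to $X_j$.

By (7) we have $\lambda\ge24$, so $1-\theta_j\le-\theta_j/2$. By (8), the fraction of such $u$ among the strings that satisfy (a) is at most $(1+\sum_j2^j\varepsilon_j)/Q\le2\lambda/d$. Counting both directions and all three modalities gives $|\mathbf M_y\triangle\mathbf M_{y'}|\le24\lambda\nu_0/d$. ∎

We also need the hypercontractive inequality [20, Chapter 9]. Let $y$ be uniform on $\{\pm1\}^d$, and let $y'$ flip each coordinate independently with probability $\varepsilon\le1/2$. Then $\mathbb Ef(y)f(y')\le\|f\|_{2-2\varepsilon}^2$ for every real function $f$. If the support of $f$ has measure at most $\beta$, Hölder's inequality gives
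$$\mathbb Ef(y)f(y')\le\beta^{\varepsilon/(1-\varepsilon)}\,\mathbb Ef^2\le\beta^\varepsilon\,\mathbb Ef^2.\tag{9}$$

**Proof of the theorem.** Let $s=128\ln(2/\eta)$ and $J=\lceil k/s\rceil$. Take $C$ so large that Lemma 3 applies with $d\ge2s$. For any integer $m\ge1$, form $J$ groups, each consisting of $m$ disjoint copies of the construction. No tuple that meets two copies is compatible. For $\mathbf y=(y^1,\dots,y^J)$, the input $\mathbf M_{\mathbf y}$ uses $\mathbf M_{y^j}$ in every copy of group $j$. These inputs form $\mathcal F$, and $\nu=Jm\nu_0$.

Given a tuple sampler, put $f_{\mathbf t}(\mathbf y)=\sqrt{\mu_{\mathbf M_{\mathbf y}}(\mathbf t)}$, and let $\mathbf y$ be uniform. Since $\sum_{\mathbf t}f_{\mathbf t}^2=1$, the tuples of some group $j$ satisfy $\sum_{\mathbf t}\mathbb Ef_{\mathbf t}^2\ge1/J$.

Obtain $\mathbf y'$ by flipping each coordinate of $y^j$ independently with probability $s/d$. For $\mathbf t$ in group $j$, apply (P3) and (9) with the other groups fixed. This gives
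$$\mathbb Ef_{\mathbf t}(\mathbf y)f_{\mathbf t}(\mathbf y')\le e^{-s/128}\,\mathbb Ef_{\mathbf t}^2=(\eta/2)\,\mathbb Ef_{\mathbf t}^2.$$
Let $\mathcal E$ be the event that at most $2s/\eta$ coordinates are flipped. It has probability at least $1-\eta/2$. It is independent of $\mathbf y$, and it is also independent of $\mathbf y'$. Hence
$$\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal E}\,(f_{\mathbf t}(\mathbf y)-f_{\mathbf t}(\mathbf y'))^2\big]\ge(1-\eta)\,\mathbb Ef_{\mathbf t}^2.$$
Sum over the tuples of group $j$. Some outcome in $\mathcal E$ then gives inputs $\mathbf M=\mathbf M_{\mathbf y}$ and $\mathbf M'=\mathbf M_{\mathbf y'}$ with
$$1-\mathrm{BC}(\mu_{\mathbf M},\mu_{\mathbf M'})\ge(1-\eta)/J.$$

If $J=1$, the affinity is at most $\eta$. Otherwise $J\le2k/s$, and the $k$-th power of the affinity is at most $e^{-s/4}\le\eta$. In both cases,
$$\sum_z\min\{\mu_{\mathbf M}^{\otimes k}(z),\ \mu_{\mathbf M'}^{\otimes k}(z)\}\le\mathrm{BC}(\mu_{\mathbf M},\mu_{\mathbf M'})^k\le\eta.$$
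Let $g$ output $A$ where the first probability is larger, and $B$ elsewhere. This proves claims 2 and 3.

By (P1), the two inputs have equal modality sizes, so one arises from the other by modifications. By (P4), the number of modifications is at most
$$\frac{2s}\eta\cdot\frac{C_0m\nu_0}\ell\le\frac{2s^2C_0}\eta\cdot\frac\nu{k\ell}.$$
Since $\ell\ge L_T(\Delta)/3$, claim 1 follows. ∎
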